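# Exact Accuracy Limits of Risk-Aware Learning beyond CV@R under Polyak-Łojasiewicz Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The set-restricted Polyak-Łojasiewicz (PŁ) inequality of Kalogerias (2020) allows stochastic gradients to globally minimize the Conditional Value-at-Risk (CV@R) of a nonconvex loss. Other risk measures were left for future work. We determine how far this extends among law-invariant convex risk measures that are continuous under bounded convergence. For every coherent one, we find an exact accuracy threshold. Minibatch stochastic gradient descent converges linearly to any accuracy above it. Below it, every algorithm needs a number of queries exponential in the dimension, even with noiseless derivatives of all orders and a condition number arbitrarily close to one. The threshold vanishes if and only if the risk measure is a CV@R. We also identify all tractable noncoherent risk measures. Finally, for Lipschitz coherent risk measures other than CV@R, imposing the inequality on every union of $k$ intervals of loss values lowers the threshold only to $\Theta(1/k)$.

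**Keywords.** Risk-Aware Learning, Conditional Value-at-Risk, Coherent Risk Measures, Polyak-Łojasiewicz Inequality, Oracle Lower Bounds.

## 1 Introduction

A risk-aware learner minimizes a risk measure of its loss in place of the expected loss. Common choices are CV@R (Rockafellar and Uryasev, 2000), mixtures of CV@R with the mean, general spectral risks, and mean-semideviations. For convex losses, all of them lead to convex problems, and the complexity of the CV@R problem is known up to logarithms (Levy et al., 2020). For nonconvex losses, guarantees typically concern stationary points (Gürbüzbalaban et al., 2022; Leqi et al., 2022).

An exception is the work of Kalogerias (2020). It assumes that the PŁ inequality (see Karimi et al., 2016) holds *conditionally on the tail events of the loss*. Under further conditions on the iterates, it deduces noisy linear convergence of Stochastic Gradient Descent (SGD) to the global minimum of CV@R. Pun et al. (2023) refined this argument and extended it to drifting distributions, again for CV@R. Kalogerias (2020) names other risk measures as a future direction. There is reason for optimism: the hypothesis makes no reference to a confidence level, and law-invariant coherent risk measures are built from CV@Rs by mixtures and suprema (Kusuoka, 2001).

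In this work, we show that *the extension fails for every coherent risk measure other than CV@R, and we compute by exactly how much*. Let $\mu$ be the PŁ parameter, and suppose that the gradients of the individual losses at each point lie in a ball of radius $C$. The best excess risk attainable without exponentially many queries is

$$
\varepsilon_\rho=\frac{C^2}{2\mu}V(\rho),
$$

where the index $V(\rho)\in[0,1]$ depends only on the risk measure $\rho$. For instance, the mean and $\mathrm{CV@R}^\alpha$ can each be minimized to any accuracy, while their mixture with weights $1-c$ and $c$ has threshold $2c(1-c)(1-\alpha)^2C^2/\mu$. We also classify the noncoherent case, and show that conditioning on more complicated events does not remove the obstruction.

It is known that a sum of PŁ functions need not be PŁ (Karimi et al., 2026). That fact gives neither a query lower bound nor a threshold, and the functions mixed here must be the nested tail means of a single loss. The lower bounds of Yue et al. (2023) and Masiha et al. (2026) assume that the objective itself satisfies a PŁ-type inequality, and are polynomial. Wang and Zitikis (2021) single out CV@R by economic axioms, whereas our characterization is computational. Our proofs borrow the hidden-well argument of Nemirovski and Yudin (1983), the Moreau envelope analysis of Davis and Drusvyatskiy (2019), and the minibatch estimator studied by Levy et al. (2020). To our knowledge, the threshold, the losses attaining it, and the classification are new.

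## 2 Risk-Aware Statistical Learning

Examples $z$ are drawn from a standard atomless probability space. A *risk measure* is a map $\rho:L^\infty\to\mathbb R$ that is convex, monotone, translation equivariant and law invariant. We also require that $\rho(X_n)\to\rho(X)$ whenever a uniformly bounded sequence $X_n$ converges to $X$ in probability. This is the Lebesgue property (Jouini et al., 2006); it excludes the essential supremum. We call $\rho$ *coherent* if it is also positively homogeneous. The basic example is

$$
\mathrm{CV@R}^{\alpha}(X)\triangleq\min_{t\in\mathbb R}\Big\{t+\frac1\alpha\mathbb E(X-t)_+\Big\},\qquad\alpha\in(0,1],
$$

which is the mean when $\alpha=1$. Given a loss $\ell(\theta,z)$, the learning problem is

$$
\boxed{F^*\triangleq\inf_{\theta\in\mathbb R^m}F(\theta),\qquad F(\theta)\triangleq\rho(\ell(\theta,\cdot)).}
$$

Call $X$ *regular* if it is bounded and has a bounded density. Then $X=q(U)$, where $q$ is decreasing and the *rank* $U$ is uniform on $(0,1)$. The density is at most $D$ exactly when $q(u)-q(u')\ge(u'-u)/D$ for $u<u'$. Up to null sets, the events $\{X>t\}$ are the events $\{U<a\}$, and $\mathrm{CV@R}^a(X)=\mathbb E\{X|U<a\}$. We use the following standard local form of Kusuoka's representation.

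**Lemma 1. (Subgradients Mix Tails)** *Every subgradient $\xi\in(L^\infty)^*$ of $\rho$ at a regular $X$ has the form*

$$
\xi(Y)=\mathbb E\{w(U)Y\}=\int\mathbb E\{Y|U<a\}\,\nu(da),
$$

*where $\nu$ is a probability measure on $(0,1]$ and $w(u)=\int_{(u,1]}a^{-1}\nu(da)$.*

*Proof.* Monotonicity and translation equivariance give $\xi\ge0$ and $\xi(1)=1$. If $E_n\downarrow\emptyset$, then $\xi(\mathbf 1_{E_n})\le\rho(X+\mathbf 1_{E_n})-\rho(X)\to0$. Hence $\xi$ has a probability density $Z$.

We may assume $X\ge0$. Let $X'$ have the law of $X$ and be comonotone with $Z$. Since $\rho(X')=\rho(X)$,

$$
0\ge\mathbb E\{Z(X'-X)\}=\int_0^\infty\!\!\int_0^\infty\big[\min\{\mathcal P(Z>s),\mathcal P(X>t)\}-\mathcal P(Z>s,X>t)\big]ds\,dt.
$$

The integrand is nonnegative and right-continuous, so it vanishes. Thus each event $\{Z>s\}$ is a tail event of $X$, and $Z=w(U)$ with $w$ nonincreasing. Take $\nu(da)=-a\,dw(a)$ on $(0,1)$ and $\nu(\{1\})=w(1-)$. ∎

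Let $\mathcal M(X)$ be the set of these measures $\nu$, and call $w$ the *spectrum* of $\nu$. The set $\mathcal M(X)$ is convex. It is nonempty because $\rho$ is convex and $1$-Lipschitz on $L^\infty$.

**Definition 1. (Mixing Index)** For measurable $v:(0,1)\to\mathbb R^j$, let $\bar v(a)\triangleq a^{-1}\int_0^av(u)du$. Set

$$
V(\nu)\triangleq\sup_{j\ge1,\ \|v(\cdot)\|\le1}\mathrm{Var}_\nu(\bar v),\qquad V(\rho)\triangleq\sup_{X\text{ regular},\ \nu\in\mathcal M(X)}V(\nu),
$$

where $\mathrm{Var}_\nu(\bar v)=\int\|\bar v\|^2d\nu-\|\int\bar v\,d\nu\|^2\le1$.

By $L^1$ approximation and bounded convergence, Lipschitz maps $v$ give the same supremum. The index measures how widely $\nu$ spreads over confidence levels.

**Proposition 1. (Size of the Index)** *With $J(\nu)\triangleq\iint(1-\min\{a/a',a'/a\})^2\nu(da)\nu(da')$,*

$$
\tfrac14J(\nu)\le V(\nu)\le2J(\nu).
$$

*In particular, $V(\nu)=0$ exactly when $\nu$ is a point mass. Also, $V((1-c)\delta_1+c\delta_\alpha)=4c(1-c)(1-\alpha)^2$.*

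*Proof.* We have $\mathrm{Var}_\nu(\bar v)=\frac12\iint\|\bar v(a)-\bar v(a')\|^2d\nu\,d\nu$, and $\|\bar v(a)-\bar v(a')\|\le2(1-a/a')$ for $a<a'$. This gives the upper bound. For the two-point measure, it is attained by $v=2\cdot\mathbf 1_{(0,\alpha)}-1$.

For the lower bound, take $v(u)=u^{i\omega}\in\mathbb C\cong\mathbb R^2$, so that $\bar v(a)=a^{i\omega}/(1+i\omega)$. With $s=|\log(a/a')|$, the variance is the $\nu\otimes\nu$-mean of $(1-\cos\omega s)/(1+\omega^2)$. Averaging this over a standard Cauchy $\omega$ gives $\frac12(1-(1+s)e^{-s})$. The latter is at least $\frac14(1-e^{-s})^2$, as one sees by comparing derivatives in $s$. ∎

For a spectral risk $\rho=\int\mathrm{CV@R}^a\nu(da)$, differentiation at a regular $X$ gives $\mathcal M(X)=\{\nu\}$, so $V(\rho)=V(\nu)$. For the mean-semideviation $\mathbb EX+\mathbb E(X-\mathbb EX)_+$, it gives the single measure $(1-a)\delta_1+a\delta_a$ with $a=\mathcal P(X>\mathbb EX)$. In that case $V(\rho)=\max_a4a(1-a)^3=27/64$.

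## 3 Risk-Aware Stochastic Gradient Descent

Losses are jointly measurable and satisfy the following conditions, with positive constants $L,C,B$.

**Assumption 1.** Each $\ell(\cdot,z)$ is $L$-smooth. For each $\theta$:

1. The gradients $\nabla\ell(\theta,z)$ lie in a closed ball of radius $C$, whose center may depend on $\theta$.
2. The variable $\ell(\theta,\cdot)$ is regular and takes values in an interval of length $B$.

Let $\rho_b(l_1,\dots,l_b)$ be the risk of the empirical distribution of $b$ numbers. It is convex, and its subgradients are probability vectors. At step $n$, *minibatch SGD* draws $b$ fresh independent examples, selects (measurably) a subgradient $p$ of $\rho_b$ at $(\ell(\theta^n,z_i))_{i\le b}$, and sets

$$
\theta^{n+1}=\theta^n-\beta\hat g,\qquad\hat g\triangleq\sum_{i=1}^bp_i\nabla\ell(\theta^n,z_i).
$$

Let $e_b$ be the supremum of $|\mathbb E\rho_b(X_1,\dots,X_b)-\rho(X_1)|$ over i.i.d. variables with values in $[0,B]$. Then $e_b\to0$. Indeed, the laws on $[0,B]$ form a compact set in the $1$-Wasserstein metric, on which $\rho$ is uniformly continuous by the Lebesgue property. The expected distance from the empirical law to the true law is at most $B/(2\sqrt b)$.

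## 4 Polyak-Łojasiewicz Conditions

Throughout, $0<\mu\le L$. We use the condition of Kalogerias (2020), imposed at all parameters and thresholds.

**Definition 2. (Set-Restricted PŁ)** The loss satisfies the *set-restricted PŁ inequality* if

$$
\frac12\|\mathbb E\{\nabla\ell(\theta,z)|\mathcal A\}\|^2\ge\mu\,\mathbb E\{\ell(\theta,z)-\ell(\theta',z)|\mathcal A\}\tag{1}
$$

for all $\theta,\theta'$ and all events $\mathcal A=\{z:\ell(\theta,z)>t\}$ of positive probability.

A *risk gradient* at $\theta$ is a vector $g=\int g_a\,\nu(da)$, where $\nu\in\mathcal M(\ell(\theta,\cdot))$, $g_a\triangleq\mathbb E\{\nabla\ell(\theta,z)|U<a\}$, and $U$ is the rank of $\ell(\theta,\cdot)$. We say that $F$ is *PŁ with offset $\varepsilon\ge0$* if, for every $\theta$ and every risk gradient $g$ at $\theta$,

$$
F(\theta)-F^*\le\frac{\|g\|^2}{2\mu}+\varepsilon.\tag{2}
$$

**Lemma 2. ($F$ is PŁ with an Offset)** *Under Assumption 1 and the set-restricted PŁ inequality, $F$ is PŁ with offset $\varepsilon_\rho\triangleq C^2V(\rho)/(2\mu)$.*

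*Proof.* For any $\theta'$, the subgradient inequality and (1) give

$$
F(\theta)-F(\theta')\le\int\mathbb E\{\ell(\theta,z)-\ell(\theta',z)|U<a\}\,\nu(da)\le\frac1{2\mu}\int\|g_a\|^2\nu(da).
$$

Let $g_0$ be the center of the ball in Assumption 1, and put $v(u)=(\mathbb E\{\nabla\ell(\theta,z)|U=u\}-g_0)/C$. Then $\|v\|\le1$ and $g_a=g_0+C\bar v(a)$. The last integral therefore equals $\|g\|^2+C^2\mathrm{Var}_\nu(\bar v)$. ∎

## 5 The Exact Accuracy Threshold

We first show that SGD reaches the offset without losing a constant factor. We then show that no efficient algorithm does better, and determine when the offset vanishes.

**Theorem 1. (Linear Convergence to the Offset)** *Let Assumption 1 hold, and let $F$ be PŁ with offset $\varepsilon$. If $\beta\le1/(256L)$ and $e_b\le\beta C^2$, then*

$$
\boxed{\mathbb EF(\theta^T)-F^*\le\big(1+8\sqrt{\beta L}\big)\varepsilon+\frac32\Big(1-\frac{\mu\beta}8\Big)^T(F(\theta^0)-F^*)+89\sqrt{\beta L}\,\frac{C^2}\mu.}
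$$

*Proof.* Put $\eta=\sqrt{\beta L}\le1/16$ and $\lambda=\eta/L$, so that $\beta=\eta\lambda$. Define

$$
H(\theta)\triangleq\min_{\theta'}\Big\{F(\theta')+\frac1{2\lambda}\|\theta'-\theta\|^2\Big\}\le F(\theta).
$$

The minimum exists, since $F$ is continuous and is bounded below by (2). Fix $\theta$ and a minimizer $\hat\theta$, and let $g=(\theta-\hat\theta)/\lambda$.

The convex function $s\mapsto\rho(\ell(\hat\theta,\cdot)+\langle\nabla\ell(\hat\theta,\cdot),s\rangle)$ differs from $F(\hat\theta+s)$ by at most $L\|s\|^2/2$. By minimality of $\hat\theta$, it has $g$ as a subgradient at $0$. The convex chain rule and Lemma 1 show that $g$ is a risk gradient at $\hat\theta$. Consequently,

$$
\|\nabla\ell(\hat\theta,z)-g\|\le2C\ \text{ for all }z,\qquad H(\theta)-F^*-\varepsilon\le\Big(\frac1{2\mu}+\frac\lambda2\Big)\|g\|^2\le\frac{\|g\|^2}\mu.\tag{3}
$$

Consider one step from $\theta$. The subgradient inequality for $\rho_b$, smoothness, and $F(\theta)-F(\hat\theta)\ge\lambda\|g\|^2/2$ yield

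$$
\lambda\langle\mathbb E\hat g,g\rangle\ge F(\theta)-F(\hat\theta)-2e_b-\frac{L\lambda^2}2\|g\|^2\ge\frac\lambda4\|g\|^2-2\beta C^2.
$$

By (3), $\|\hat g\|\le(1+\eta)\|g\|+2C$, so $\|\hat g\|^2\le4\|g\|^2+8C^2$. Using $\hat\theta$ as a competitor in the definition of $H$,

$$
\mathbb EH(\theta-\beta\hat g)\le H(\theta)-\beta\langle\mathbb E\hat g,g\rangle+\frac{\beta\eta}2\mathbb E\|\hat g\|^2\le H(\theta)-\frac\beta8\|g\|^2+6\beta\eta C^2.
$$

Inserting (3) and iterating, we obtain

$$
\mathbb EH(\theta^T)-F^*\le\varepsilon+(1-\mu\beta/8)^T(F(\theta^0)-F^*)+48\eta C^2/\mu.\tag{4}
$$

It remains to compare $F$ with $H$. By (3), moving from $\hat\theta$ a distance $(\|g\|-2C)_+/L$ along $-g$ lowers every loss by at least $(\|g\|-2C)_+^2/(2L)$. Hence $\|g\|^2\le8C^2+4L(H(\theta)-F^*)$. Smoothness and (3) also give $F(\theta)\le H(\theta)+\lambda\|g\|(\|g\|+2C)$. Therefore

$$
F(\theta)-F^*\le H(\theta)-F^*+\lambda(2\|g\|^2+C^2)\le(1+8\eta)(H(\theta)-F^*)+17\eta C^2/\mu.
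$$

Combining this with (4) proves the claim. ∎

Thus every accuracy above $\varepsilon_\rho$ is attainable with a number of samples independent of the dimension.

For the lower bound we give the learner much more information. It knows $\rho$, the example distribution and all constants. A *query* at $\theta$ returns $\ell(\theta,z)$ and all its derivatives in $\theta$, for *every* example $z$. One query can therefore simulate a batch of any size.

**Definition 3. (Hard Accuracy)** Fix $\rho,\mu,L,C$. An accuracy $\varepsilon$ is *hard* if there are constants $B,R,j$ with the following property. For every $d\ge1$ and every randomized algorithm making $T$ queries in dimension $m=j+d$, there is a loss, infinitely differentiable in $\theta$, such that:

1. Assumption 1 and the set-restricted PŁ inequality hold.
2. $F$ has a minimizer of norm at most $R$, and $F(0)-F^*\le C^2/(2\mu)$.
3. The output is $\varepsilon$-optimal with probability at most $(T+1)2^{-d}$.

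**Lemma 3. (Hidden Wells)** *Let $\mathcal W_1,\dots,\mathcal W_{2^d}\subset\mathbb R^m$ be disjoint closed sets. Suppose that each loss $\ell_i$ agrees with a common function $\ell_0$ for $\theta\notin\mathcal W_i$, and that all its $\varepsilon$-optimal points lie in $\mathcal W_i$. Then, for any algorithm, item 3 holds for some $\ell_i$.*

*Proof.* Fix the random seed and run the algorithm on $\ell_0$. Its queries and output meet at most $T+1$ wells. For every other $i$, the run on $\ell_i$ is identical and fails. Average over $i$ and the seed. ∎

Our constructions use three ingredients. First, the unit ball of $\mathbb R^d$ contains points $x_1,\dots,x_{2^d}$ at mutual distances at least $1/2$, by a volume comparison. Second, let $\zeta$ be a fixed smooth function of $\|\cdot\|^2$ with values in $[0,1]$, equal to $1$ at the origin and to $0$ outside the ball of radius $1/5$. Its gradient and Hessian have norm at most an absolute constant $c_0\ge1$. Third, let

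$$
\tau_S(y)\triangleq y\,(1+\|y\|^2/S^2)^{-1/2}.
$$

For $\|e\|\le1$, the function $\langle\tau_S(\cdot),e\rangle$ is bounded by $S$, is $1$-Lipschitz, and has gradient $e$ at the origin. Its Hessian has norm $O(1/S)$, uniformly in the dimension.

**Theorem 2. (Exponential Lower Bound)** *Let $V(\rho)>0$, $L>\mu$ and $C>0$. Then some positive accuracy is hard. If $\rho$ is coherent, then*

$$
\boxed{\text{every }\ \varepsilon<\varepsilon_\rho=\frac{C^2}{2\mu}V(\rho)\ \text{ is hard.}}
$$

*Proof.* Choose a regular $X=q(U)$ with density at most $D$, a measure $\nu\in\mathcal M(X)$, and a Lipschitz map $v$ into the unit ball of $\mathbb R^j$ with $V_0\triangleq\mathrm{Var}_\nu(\bar v)>0$. The map $\bar v(a)=\int_0^1v(au)du$ is Lipschitz, and so is

$$
s(u)\triangleq\|v(u)\|^2-\|v(u)-\bar v(u)\|^2\in[-4,1].
$$

Since $u\bar v'=v-\bar v$, we have $s=(u\|\bar v\|^2)'$. Hence

$$
\bar s(a)=\|\bar v(a)\|^2\quad\text{for every }a\in(0,1].\tag{5}
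$$

This identity will make all tail means perfect squares at once.

*Construction.* Examples are numbers $u$ uniform on $(0,1)$, and $\theta=(y,x)\in\mathbb R^j\times\mathbb R^d$. Fix $\mu'\in(\mu,L)$ and $0<c<C/\mu'$. For $i\le2^d$, define

$$
\varphi(\theta)\triangleq c\,\frac{1-\zeta(x/S^2-x_i)}{\sqrt{1+\|y\|^2/S^2}},\qquad
\ell_i(\theta,u)\triangleq q(u)+\mu'\Big[\frac12\|y\|^2-\varphi(\theta)\langle y,v(u)\rangle+\frac12\varphi(\theta)^2s(u)\Big].
$$

The wells $\mathcal W_i=\{\|x/S^2-x_i\|\le1/5\}$ are disjoint. Outside its well, $\ell_i$ agrees with the function $\ell_0$ obtained by deleting $\zeta$.

*Assumption 1.* The following estimates are uniform in $d,i,\theta,u$ and $c<C/\mu'$. The gradients and Hessians of $\varphi$ and $\varphi^2$ are $O(1/S)$. The function $\varphi\langle y,v\rangle=c(1-\zeta)\langle\tau_S(y),v\rangle$ has gradient of norm at most $c+O(1/S)$ and Hessian $O(1/S)$. Thus, for $S$ large, $\ell_i$ is $L$-smooth, its gradients lie within $C$ of $(\mu'y,0)$, and

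$$
\|\nabla\varphi\|\le1-\sqrt{\mu/\mu'}.\tag{6}
$$

Fix such an $S$. Uniformly in $\theta$, the function $\ell_i(\theta,\cdot)-q$ is Lipschitz with constant $\mu'(cS\,\mathrm{Lip}(v)+c^2\mathrm{Lip}(s)/2)$. We make this at most $1/(2D)$. If $\rho$ is coherent, we replace $X$ by a large multiple, which reduces $D$ and preserves $\mathcal M(X)$. Otherwise we decrease $c$, which preserves the earlier bounds.

Now $\ell_i(\theta,\cdot)$ is strictly decreasing for every $\theta$. It has density at most $2D$, and its range has length at most a constant $B$ independent of $d$.

*The set-restricted inequality.* The tail events are the intervals $(0,a)$. By (5),

$$
\mathbb E\{\ell_i(\theta,U)|U<a\}=\bar q(a)+\frac{\mu'}2\|r\|^2,\qquad r\triangleq y-\varphi(\theta)\bar v(a).\tag{7}
$$

The infimum of (7) over $\theta$ is at least $\bar q(a)$. Its gradient in $y$ is $\mu'(r-\langle r,\bar v(a)\rangle\nabla_y\varphi)$, whose norm is at least $\sqrt{\mu\mu'}\,\|r\|$ by (6). This proves (1).

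*The gap.* Put $v_\nu=\int\bar v\,d\nu$. The subgradient inequality at $X$ and (7) give

$$
F(\theta)\ge\rho(X)+\frac{\mu'}2\big(\|y-\varphi(\theta)v_\nu\|^2+\varphi(\theta)^2V_0\big).
$$

At $(0,S^2x_i)$ the loss equals $X$. This point is therefore a minimizer, and $F^*=\rho(X)$. Since $s\le1$, we also have $F(0)-F^*\le\mu'c^2/2\le C^2/(2\mu)$.

Let $\theta\notin\mathcal W_i$. If $\|y\|\ge2c$, then $\|y-\varphi v_\nu\|^2\ge c^2\ge c^2V_0$. Otherwise $\varphi^2\ge c^2/(1+4c^2/S^2)$. In both cases,

$$
F(\theta)-F^*\ge\frac{\mu'c^2V_0}{2(1+4c^2/S^2)}>0.
$$

By Lemma 3, every smaller accuracy is hard. In the coherent case, we may take $V_0$ near $V(\rho)$, $\mu'$ near $\mu$, $c$ near $C/\mu'$, and $S$ large. The right side then approaches $\varepsilon_\rho$. ∎

Arbitrary accuracy is therefore attainable at a dimension-free cost exactly when $V(\rho)=0$. We now identify these risk measures.

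**Theorem 3. (The Tractable Risk Measures)** *We have $V(\rho)=0$ if and only if there is a convex $\psi:[0,\infty)\to(-\infty,\infty]$ such that*

$$
\boxed{\rho(X)=\inf_{t\in\mathbb R}\big\{t+\psi\big(\mathbb E(X-t)_+\big)\big\}\quad\text{for all }X.}\tag{8}
$$

*If $\rho$ is coherent, this holds if and only if $\rho=\mathrm{CV@R}^\alpha$ for some $\alpha\in(0,1]$.*

*Proof.* Assume (8). Let $X$ be regular and $\nu\in\mathcal M(X)$. Given $t$, put $s=\mathbb E(X-t)_+$ and $X_n=t+ns\mathbf 1_{\{U<1/n\}}$. Then $\rho(X_n)\le t+\psi(s)$ and $\mathbb E\{X_n|U<a\}=t+s\min\{n,1/a\}$. The subgradient inequality and monotone convergence give

$$
\int Q(t,a)\,\nu(da)\le t+\psi(s)-\rho(X),\qquad Q(t,a)\triangleq t+\frac1a\mathbb E(X-t)_+-\mathrm{CV@R}^a(X)\ge0.
$$

The infimum of this upper bound over $t$ is zero. Projecting $t$ onto $[\operatorname{ess\,inf}X,\operatorname{ess\,sup}X]$ does not increase $Q$. By compactness and Fatou's lemma, some $t$ satisfies $Q(t,a)=0$ for $\nu$-almost every $a$. For such $a$, the derivative $\partial_tQ=1-\mathcal P(X>t)/a$ vanishes. Hence $\nu$ is a point mass, and $V(\rho)=0$.

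Conversely, assume $V(\rho)=0$. For regular $X$, Proposition 1 shows that $\mathcal M(X)$ consists of point masses. Being convex, it contains only one. For $\lambda\ge1$, define

$$
c_X(\lambda)\triangleq\mathrm{CV@R}^{1/\lambda}(X),\qquad\gamma(\lambda)\triangleq\sup_{X\in L^\infty}\{c_X(\lambda)-\rho(X)\}.
$$

The function $\gamma$ is nondecreasing, lower semicontinuous and bounded below. It tends to infinity: test with $K\mathbf 1_E$, where $\mathcal P(E)=1/\lambda$, and use the Lebesgue property for each fixed $K$.

For regular $X$, the equality $\rho(X)=c_X(\lambda)-\gamma(\lambda)$ means that

$$
\rho(X')\ge\rho(X)+c_{X'}(\lambda)-c_X(\lambda)\quad\text{for all }X'.
$$

This is equivalent to $\delta_{1/\lambda}\in\mathcal M(X)$. Indeed, $c_{X'}(\lambda)\ge\mathbb E\{X'|U<1/\lambda\}$, with equality for the copy of $X'$ that is nonincreasing in $U$. It follows that

$$
\rho(X)=\sup_{\lambda\ge1}\{c_X(\lambda)-\gamma(\lambda)\},\tag{9}
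$$

with a *unique* maximizer for each regular $X$. Both sides are $1$-Lipschitz and regular variables are dense, so (9) holds on $L^\infty$.

We claim that $\gamma$ is convex. Otherwise there are $\lambda_1<\lambda_2<\lambda_3$ in its domain such that $\gamma(\lambda_2)$ exceeds the chord by more than some $\kappa>0$. For $s\ge0$, apply uniqueness to the regular variable $s\lambda_3\mathbf 1_{\{U<1/\lambda_3\}}-2\kappa U$. It shows that

$$
\Gamma_s(\lambda)\triangleq\gamma(\lambda)+\kappa/\lambda-s\min\{\lambda,\lambda_3\}
$$

has a unique minimizer $\lambda(s)$. By lower semicontinuity and coercivity, $\lambda(s)$ is continuous in $s$.

For $\lambda\ge\lambda_2$, we have $\Gamma_0(\lambda)\ge\gamma(\lambda_2)>\gamma(\lambda_1)+\kappa\ge\Gamma_0(\lambda_1)$. Thus $\lambda(0)<\lambda_2$, whereas $\lambda(s)>\lambda_2$ for large $s$. However, $\Gamma_s(\lambda_2)$ always exceeds a convex combination of $\Gamma_s(\lambda_1)$ and $\Gamma_s(\lambda_3)$, so $\lambda(s)$ never equals $\lambda_2$. This contradiction proves the claim.

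Now write $c_X(\lambda)=\min_t\{t+\lambda\mathbb E(X-t)_+\}$ in (9), restricting $t$ to $[\operatorname{ess\,inf}X,\operatorname{ess\,sup}X]$. The expression is continuous and convex in $t$, and upper semicontinuous and concave in $\lambda$. The minimax theorem (Sion, 1958) yields (8) with $\psi(s)=\sup_{\lambda\ge1}\{\lambda s-\gamma(\lambda)\}$; by (9), other values of $t$ cannot lower the infimum.

If $\rho$ is coherent, $\gamma$ takes only the values $0$ and $\infty$. It then vanishes exactly on an interval $[1,1/\alpha]$, and (9) reads $\rho=\mathrm{CV@R}^\alpha$. Finally, $\mathrm{CV@R}^\alpha$ has the form (8) with $\psi(s)=s/\alpha$. ∎

Functionals of the form (9) are the adjusted Expected Shortfalls of Burzoni et al. (2022), whose Proposition 3.2 contains the step from (9) to CV@R in the coherent case. Theorem 3 selects those that admit a penalty convex in the *reciprocal* of the confidence level.

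The results also apply to the smoothing in Section 6 of Kalogerias (2020), which subtracts an independent $\mathcal N(0,\sigma^2)$ variable from the loss before taking $\mathrm{CV@R}^\alpha$. For $\alpha<1$, the resulting risk measure has a subgradient with density $\Phi((X-t)/\sigma)/\alpha$, where $\Phi$ is the Gaussian distribution function and $t$ is the optimal threshold. This spectrum is strictly monotone, so the index is positive. In the proof of Theorem 2, $F$ is coercive in $y$ and independent of $x$ outside the well. Hence, for every $\sigma>0$, this smoothing can create local minima that are not global.

## 6 Strengthening the Inequality

One might hope to avoid Theorem 2 by conditioning on more events. Say that a loss is *$k$-band PŁ* if (1) holds whenever $\mathcal A$ has positive probability and is the event that $\ell(\theta,z)$ lies in a union of at most $k$ intervals. This implies Definition 2. Smooth $\mu$-strongly convex losses satisfy it for every $k$ (Kalogerias, 2020, Proposition 1). We show that no finite $k$ suffices, and find the order of the remaining error.

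**Theorem 4. (Threshold for $k$ Bands)** *Let $\rho$ be coherent and not a CV@R, and suppose that $|\rho(X)-\rho(Y)|\le W\,\mathbb E|X-Y|$ for all $X,Y$.*

1. *For every $k$-band PŁ loss satisfying Assumption 1, Theorem 1 applies with $\varepsilon=8WC^2/(\mu k)$.*
2. *There is $c_\rho>0$ such that, for all $k$ and $L\ge(12+8c_0)\mu$, the accuracy $c_\rho C^2/(\mu k)$ is hard for $k$-band PŁ losses. This holds even if every individual loss, and every conditional mean in (1), is $\mu$-PŁ with a unique minimizer.*

*Proof.* All spectra are bounded by $W$. The band events are the events $\{U\in I\}$, where $I$ is a union of at most $k$ intervals. Write $|I|$ for its length.

*Part 1.* Fix $\theta,\theta'$ and a risk gradient $g$ at $\theta$ with spectrum $w$. Let $G(u)$ and $\Delta(u)$ be the conditional means of $\nabla\ell(\theta,z)$ and $\ell(\theta,z)-\ell(\theta',z)$ given $U=u$. Split $(0,1)$ into $k$ equal cells. In cell $i$, keep the interval on which $w>W\omega_i$, where the $\omega_i$ are independent and uniform on $(0,1)$. The union $I$ of these intervals contains each point $u$ with probability $w(u)/W$.

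Put $\Sigma=\int_I(G-g)$. Independence and $\|G-g\|\le2C$ give

$$
\mathbb E|I|=\frac1W,\qquad\mathrm{Var}|I|\le\frac1{kW},\qquad\mathbb E\Sigma=0,\qquad\mathbb E\|\Sigma\|^2\le\frac{4C^2}{kW}.
$$

By (1), $2\mu\int_I\Delta\le|I|\|g\|^2+2\langle g,\Sigma\rangle+\|\Sigma\|^2/|I|$, with $0/0=0$. Taking expectations,

$$
2\mu(F(\theta)-F(\theta'))\le2\mu\int\Delta\,w\le\|g\|^2+W\,\mathbb E\{\|\Sigma\|^2/|I|\}.
$$

The event $|I|\ge1/(2W)$ contributes at most $8C^2/k$ to the last expectation. Its complement has probability at most $4W/k$ by Chebyshev's inequality, and there the ratio is at most $4C^2|I|\le2C^2/W$. The expectation is thus at most $16C^2/k$, which proves (2).

*Part 2.* By Theorem 3, some regular $X=q(U)$ has a measure $\nu\in\mathcal M(X)$ that is not a point mass. Its spectrum satisfies

$$
D_w\triangleq\inf_{h\ge0}\int_0^1\min\{w,|w-h|\}\,du>0.
$$

Indeed, the integral is continuous in $h$, equals $1$ for $h\ge2W$, and vanishes only if $w$ takes a single nonzero value.

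Let $\chi_l(u)=(1-|Nu-l|)_+$ for $0\le l\le N$, and define

$$
v(u)\triangleq\frac12\Big(\chi_l(u)-\int_0^1\chi_lw\Big)_{l=0}^N,\qquad\Pi f\triangleq\sum_l\chi_l\,\frac{\int_0^1\chi_lf}{\int_0^1\chi_l}.
$$

Then $v$ is Lipschitz, $\|v\|\le1$, and $\int vw=0$. The operator $\Pi$ is an $L^1$ contraction, and $\Pi f(u)$ averages $f$ over points within $2/N$ of $u$. In particular, $\Pi w\to w$ in $L^1$ as $N\to\infty$.

Let $I$ be a union of at most $k$ intervals with $|I|>0$, and let $v_I$ be the mean of $v$ over $I$. Outside a set of length $8k/N$, the function $\Pi\mathbf 1_I/|I|$ takes only the values $0$ and $1/|I|$. Together with the Cauchy-Schwarz inequality, this gives

$$
2\sqrt{N+1}\,\|v_I\|\ge\big\|\Pi(\mathbf 1_I/|I|-w)\big\|_{L^1}\ge D_w-\frac{8kW}N-\|\Pi w-w\|_{L^1}.
$$

Take $N=Ak$, with the integer $A$ large enough in terms of $w$ and $W$ that the right side is at least $D_w/2$ for every $k$. Then

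$$
\|v_I\|\ge r_0\triangleq\frac{D_w}{4\sqrt{Ak+1}}.\tag{10}
$$

By continuity, $\|v(u)\|\ge r_0$ for every $u$ as well.

Fix an absolute $S$ such that $f_e(\theta)\triangleq\frac12\|\theta\|^2-\langle\tau_S(y),e\rangle$ is $\frac12$-strongly convex and $\frac32$-smooth whenever $\|e\|\le1$. Here $\theta=(y,x)\in\mathbb R^{N+1}\times\mathbb R^d$. With $r=r_0/(4c_0)$, set

$$
h_i(\theta)\triangleq r^2\zeta\big(\theta/r-(0,x_i)\big).
$$

These bumps have disjoint supports inside the ball of radius $6r/5$.

Let $r_0\le\|e\|\le1$. On that ball, $\|\nabla f_e\|\ge r_0-9r/5\ge r_0/2$ and $\|\nabla h_i\|\le r_0/4$. Thus $f=f_e-h_i$ satisfies $\|\nabla f\|\ge\frac12\|\nabla f_e\|$ everywhere. Being coercive, $f$ has the same unique minimizer as $f_e$, and it lies outside the ball. Therefore

$$
\tfrac12\|\nabla f\|^2\ge\tfrac18\|\nabla f_e\|^2\ge\tfrac18(f_e-\min f_e)\ge\tfrac18(f-\min f).\tag{11}
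$$

Now define

$$
\ell_i(\theta,u)\triangleq Kq(u)+\frac{C^2}{8\mu}\,(f_{v(u)}-h_i)(\vartheta),\qquad\vartheta\triangleq\frac{8\mu}C\theta.
$$

This loss is $(12+8c_0)\mu$-smooth and has gradient radius $C$. Since $\tau_S$ is bounded, a large $K$ independent of $d$ makes it strictly decreasing in $u$, with uniformly bounded density and range. Inequalities (10) and (11) then give all the stated PŁ and uniqueness properties.

Finally, $\nu\in\mathcal M(KX)$ and $\int vw=0$, so

$$
F(\theta)\ge\rho(KX)+\frac{C^2}{8\mu}\Big(\frac12\|\vartheta\|^2-h_i(\vartheta)\Big),
$$

with equality when $y=0$. The bracket is nonnegative off the support of $h_i$, at most $-r^2/2$ at $\vartheta=(0,rx_i)$, and at least $-r^2$ everywhere. This verifies item 2 of Definition 3. By Lemma 3, every accuracy below $C^2r^2/(16\mu)$ is hard, and $r^2$ is at least a constant multiple of $1/k$. ∎

## 7 A Simple Example

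The mechanism behind Theorem 2 is visible in two dimensions. Let $h:\mathbb R\to[0,1]$ be smooth with bounded first and second derivatives, let $u$ be uniform on $(0,1)$, and set

$$
\ell((y,x),u)=(y-u\varphi)(y-3u\varphi)-11u,\qquad\varphi=\frac{h(x)}{\sqrt{1+y^2}}.
$$

Since $\partial_u\ell\le-1$, the tail events are the intervals $(0,a)$, and

$$
\mathrm{CV@R}^a(\ell)=(y-a\varphi)^2-11a/2.
$$

As $|\partial_y\varphi|\le1/2$, the set-restricted inequality holds with $\mu=1/2$. Every stationary point of every CV@R is a global minimizer, whatever $h$ is. In contrast,

$$
\tfrac12\mathbb E\ell+\tfrac12\mathrm{CV@R}^{1/2}(\ell)=\big(y-\tfrac34\varphi\big)^2+\tfrac1{16}\varphi^2-\tfrac{33}8.
$$

The minimum of this expression over $y$ is strictly increasing in $h(x)$. To see this, scale an optimal pair $(y,\varphi)$ toward zero. Doing so lowers the quadratic form, while $\varphi\sqrt{1+y^2}$ passes through every smaller value of $h$. Hence the mean-CV@R objective inherits each nonglobal local minimum of the arbitrary function $h$.

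## 8 Conclusion

Under the set-restricted PŁ inequality, a coherent risk measure can be minimized at a dimension-free cost to any accuracy above $C^2V(\rho)/(2\mu)$, and to none below it. This threshold is zero only for CV@R. Without coherence, arbitrary accuracy is attainable exactly for the risk measures (8).

Our lower bound lets the loss range $B$ and the radius $R$ grow as the accuracy approaches the threshold, although neither depends on the dimension. The exact threshold for prescribed $B$ and $R$, and the exact constant in Theorem 4, remain open.
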